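# Asymptotic Optimality in Average-Reward Restless Multi-Action Bandits via a Worst Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ERC index policy of Xiong, Wang and Li for average-reward restless bandits with multiple actions. Their optimality theorem states that ERC is asymptotically optimal under a global attractor condition. Such results are usually proved by taking weak limits of stationary distributions. We give a simpler, self-contained proof of the full theorem. We start the finite system at a minimizer of its relative value function, where every finite-horizon average is at most the long-run average, and compare it with one fluid trajectory. The same paper also claims $\tilde{\mathcal O}(\sqrt T)$ regret for two learning algorithms built on ERC. These two claims are false as stated: both algorithms have linear regret on an instance with two arms and one state. We prove weaker, corrected bounds that contain an explicit planning error.

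## 1 Introduction

In a restless multi-armed bandit [2], a decision maker shares a budget among $N$ arms, each a Markov decision process (MDP) that keeps evolving when left passive. Exact optimization is PSPACE-hard [3]. One therefore looks for index policies that become optimal as the population and the budget grow in proportion.

Xiong, Wang and Li [1] consider the multi-action version, R2MAB, and derive an index policy called ERC from a linear program (LP). Their main result on ERC is its asymptotic optimality [1, Theorem 1]. On this they base two learning algorithms, GM-R2MAB and UC-R2MAB, and their regret bounds [1, Theorems 2 and 3]. Three features of the existing analysis motivate this paper.

▷ First, the classical route to asymptotic optimality [4, 5] goes through the convergence of stationary distributions, which [1] imports from [6]. The shortest general proof of this step that we know is due to Benaïm and Le Boudec [7]. Given a finite-horizon fluid limit, it takes a weak limit of stationary distributions, shows by Skorokhod representation that the limit is invariant, and applies Poincaré recurrence. Recent work on weakly coupled MDPs also uses an interchange of limits [8].

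▷ Second, other well-known routes change the hypotheses or the policy. The quantitative analyses in [9] and [10] assume local exponential stability and uniform attraction, respectively. The approach of [11] removes the attractor assumption by using a different policy.

▷ Third, the regret analysis in [1] treats ERC as exactly optimal at a fixed population size, which does not follow from asymptotic optimality.

Our contributions are as follows.

• We prove [1, Theorem 1] in full, for arbitrary initial states and without the unichain assumption (Theorem 1). The weak limit, invariance and recurrence steps are replaced by minimizing a function on a finite set and extracting a convergent sequence of points. We cite no mean-field limit theorem and no lemma of [1].

• We show that [1, Theorems 2 and 3] cannot be proved at their stated strength, by giving counterexamples for both regret benchmarks used there (Theorem 2).

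• We prove corrected regret bounds, in which the suboptimality of ERC appears as a separate term (Theorem 3).

## 2 Model Description and Problem Formulation

There are $N$ classes of arms with finite state and action sets of sizes $S$ and $A$. Action $a$ costs $a$. Action $0$ is passive, and we choose units so that all other costs lie in $[1,\bar a]$.

The *type* of an arm is the pair $i=(n,s)$ of its class and state. Under action $a$, a type-$i$ arm earns rewards in $[0,1]$ with mean $\bar r(i,a)$. It moves to type $j$ of the same class at rate $P(j|i,a)$, where $\sum_jP(j|i,a)=1$. Every transition, including one with $j=i$, is a decision epoch.

The system of scale $\rho$ has $\rho$ arms in each class, and the total cost of their actions must never exceed $\rho B$. Let $X_i(t)$ be the number of type-$i$ arms divided by $\rho$. Then $X(t)$ lies in a finite subset of the compact convex set
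$$\Delta=\Big\{x\ge 0:\ \sum_s x_{(n,s)}=1\ \text{for all } n\Big\}.$$
Writing $r(t)$ for the total reward rate, define
$$V^\rho_\pi=\liminf_{T\to\infty}\frac1{\rho T}\,\mathbb E_\pi\int_0^T r(t)\,dt,\qquad V^\rho_{\rm opt}=\sup_\pi V^\rho_\pi .$$
The initial state is arbitrary and may depend on $\rho$. Norms are Euclidean, and $e_i$ is the $i$-th unit vector.

## 3 The Index Policy and Its Asymptotic Optimality

For a vector $\omega=(\omega(i,a))$, define the net flow
$$\Phi(\omega)=\sum_{i,a,j}\omega(i,a)P(j|i,a)(e_j-e_i).$$
The LP relaxation is
$$V^*=\max_{\omega\ge0}\Big\{\langle \bar r,\omega\rangle:\ \sum_{i,a}a\,\omega(i,a)\le B,\ \ \Phi(\omega)=0,\ \ \Big(\sum_a\omega(i,a)\Big)_i\in\Delta\Big\}.\tag{1}$$

**Lemma 1.** *Every policy satisfies $V^\rho_\pi\le V^*$.*

### 3.1 The ERC Policy

Fix an optimal solution $\omega^*$. Put $x_i^*=\sum_a\omega^*(i,a)$ and $\xi_i(a)=\omega^*(i,a)/x_i^*$, with $\xi_i(0)=1$ when $x_i^*=0$. The index and the mean cost of type $i$ are
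$$\mathcal I_i=\sum_a\xi_i(a)\bar r(i,a),\qquad c_i=\sum_a a\,\xi_i(a).$$

At each epoch of the ERC policy $\pi^\star$, every arm independently proposes an action drawn from its $\xi_i$. The arms are sorted by decreasing index, with ties broken by independent uniform labels in $[0,1]$. An arm receives its proposal if that proposal and all earlier ones together cost at most $\rho B$. Otherwise it is passive.

Let $y^\rho_{i,a}(x)$ be the expected number of type-$i$ arms that receive action $a$ in state $x$, divided by $\rho$. Epochs occur at rate $\rho N$ whatever the actions are. Hence $X$ is a Markov chain, with drift $F^\rho=\Phi(y^\rho)$ and scaled reward rate $R^\rho=\langle\bar r,y^\rho\rangle$.

To describe the fluid limit, write the demand ranked above type $i$ and the demand tied with it as
$$b_i(x)=\sum_{j:\,\mathcal I_j>\mathcal I_i}c_jx_j,\qquad d_i(x)=\sum_{j:\,\mathcal I_j=\mathcal I_i}c_jx_j .$$
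For $x\in\Delta$ and $a>0$, set
$$y_{i,a}(x)=x_i\xi_i(a)\int_0^1\mathbf 1\{b_i(x)+u\,d_i(x)\le B\}\,du.\tag{2}$$
Put $y_{i,0}(x)=x_i-\sum_{a>0}y_{i,a}(x)$, $F=\Phi(y)$ and $R=\langle\bar r,y\rangle$.

**Lemma 2.** *(a) The map $y$ is Lipschitz. (b) $\max_x|y^\rho(x)-y(x)|\to0$ as $\rho\to\infty$. (c) $y(x^*)=\omega^*$, so $F(x^*)=0$ and $R(x^*)=V^*$.*

**Remark 1.** The policy is described verbally in [1], and the rule above makes that description precise, with zero-index arms ranked last. The argument in [1, Appendix B.3] takes the properties in Lemma 2 for granted. Our proof of Theorem 1 needs only these properties of the allocation, so it covers any other implementation that has them. One example is to round the active entries of $\rho y(x)$ down.

### 3.2 Asymptotic Optimality

The field $F$ is Lipschitz, and it points into $\Delta$ because $x+F(x)\in\Delta$. Thus $\dot x=F(x)$ has a unique solution in $\Delta$ from each initial point.

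**Definition 1.** *ERC has a global attractor if all solutions of $\dot x=F(x)$ in $\Delta$ converge to one point.*

This is the condition used in [1, Lemma 4 and Appendix B.3]. The wording of [1, Definition 1] could also be read as convergence of the finite chain itself. Appendix A.5 proves the theorem under that reading too.

**Theorem 1.** *If ERC has a global attractor, then $V^\rho_{\pi^\star}\to V^*$. Consequently,*
$$\lim_{\rho\to\infty}\big(V^\rho_{\pi^\star}-V^\rho_{\rm opt}\big)=0 .$$

The difficulty is that the fluid approximation holds on bounded time intervals, whereas $V^\rho_{\pi^\star}$ is defined by first letting time go to infinity. The next lemma removes this difficulty.

**Lemma 3 (Worst initial state).** *Let $X$ be a finite continuous-time Markov chain with reward rate $f$, and let $v$ be the smallest long-run average reward over all initial states. There is a state $z$ such that*
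$$v\ \ge\ \frac1t\,\mathbb E_z\int_0^t f(X(u))\,du\qquad\text{for every }t>0 .$$

Since $z$ does not depend on $t$, we can let $\rho\to\infty$ at a fixed $t$ and only then let $t\to\infty$. The proofs are in Appendix A.

**Remark 2.** Lemma 3 follows at once from the classical Poisson equation [15]. It is a finite-chain analogue of a lemma of Peres [13] on points whose ergodic averages all lie on one side of the mean; see also [14]. Our finite-horizon estimate is the usual Grönwall argument behind Kurtz's theorem [12], and Lemma 1 is standard [2, 5]. What we have not seen elsewhere is the use of Lemma 3 in place of the convergence of stationary distributions. Stein's method [9] also uses a Poisson equation, but solves it for the fluid system and needs derivative bounds on the solution. We solve it for the finite chain and need no bound on the solution.

## 4 Index-Aware Reinforcement Learning

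We now take $\rho=1$ and suppose that $P$ and $\bar r$ are unknown. As in the regret analysis of [1], time is discrete and the arms move independently given their actions. The regret is
$$\mathrm{Reg}(T)=T\mu-\mathbb E\sum_{t=1}^T r(t).$$
The benchmark $\mu$ is either the optimal average reward [1, Definition 2] or the average reward of ERC in the true model [1, Remark 4]. Both are at most $V^*$.

The two algorithms share a planning step. From empirical estimates $\hat P,\hat r$ and radii $\delta(i,a)$, they set $\tilde r=\hat r+\delta$. They maximize (1), with rewards $\tilde r$, jointly over $\omega$ and all kernels satisfying $|\tilde P-\hat P|\le\delta$ entrywise. They then run the resulting ERC policy. Let $\eta\in(0,1)$ and $\ell=\log(4SANT/\eta)$.

• **GM-R2MAB** samples each pair $(i,a)$ exactly $J$ times, in at most $NSAJ$ rounds. It then plans once, with the common radius $\sqrt{\log(2SANJ/\eta)/(2J)}$.

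• **UC-R2MAB** plans at the start of each of $T/H$ episodes of length $H$. In episode $k$, a pair observed $C$ times has radius $\sqrt{\ell_k/(2C)}$, where $\ell_k=\log(4SAN(k-1)H/\eta)\le\ell$.

An unobserved pair has $\hat r=0$, and [1] leaves its radius undefined. We give it radius $1$ and cap all radii at $1$. Theorem 2 also holds without the cap, with any finite radius of at least $1$ for unobserved pairs.

### 4.1 Failure of the Stated Regret Bounds

The *ergodicity coefficient* of a transition matrix is the largest total variation distance between two of its rows. With $D$ an upper bound on this coefficient for the joint chain under ERC, [1, Theorems 2 and 3] assert the regret bounds
$$\mathcal O\Big(\sqrt T\Big(SAB+\frac{BN\sqrt\ell}{1-D}\Big)\Big)\quad\text{and}\quad\mathcal O\Big(\sqrt T\Big(1+\frac{B\sqrt{N\ell}}{1-D}\Big)\Big).\tag{3}$$
The first is for GM-R2MAB with $J$ of order $\sqrt T$, and the second is for UC-R2MAB.

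Consider $N=2$ arms with a single state, actions $\{0,1,2\}$, budget $B=3$, and the following mean rewards, where $0\le\epsilon\le1/(8\sqrt T)$.

| | $a=0$ | $a=1$ | $a=2$ |
|---|---|---|---|
| arm 1 | $0$ | $0$ | $1$ |
| arm 2 | $0$ | $1/4+\epsilon$ | $1/2$ |

With one state, $D=0$, and the unichain and attractor conditions hold trivially.

**Theorem 2.** *In this instance the joint action $(2,1)$ solves (1), uniquely if $\epsilon>0$, and the associated ERC policy is optimal. Against either benchmark:*

*(a) If all rewards are deterministic, UC-R2MAB has $\mathrm{Reg}(T)\ge(T-H-32\ell)/260$.*

*(b) If action $2$ of arm $2$ has a Bernoulli reward and the other rewards are deterministic, GM-R2MAB has $\mathrm{Reg}(T)\ge(1/8-o(1))T$ whenever $J\to\infty$ and $J=o(T)$.*

Thus both bounds in (3) fail for fixed $\eta$, the second for every episode length $H\le T/2$. Taking $\epsilon=0$ gives instances that do not depend on $T$. Taking $\epsilon>0$ makes the ERC benchmark unique and changes no parameter in (3).

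**Remark 3.** Step (a) in the proof of [1, Lemma 9] asserts that ERC earns at least the true optimal average reward in the optimistic model. Optimism guarantees this for the LP value of that model, which ERC need not attain. That index policies can be suboptimal in finite restless bandits was already shown in [16]. In Theorem 2, learning fails even though ERC is optimal in the true model.

### 4.2 Corrected Regret Analysis

For a planning step, let $\tilde V$ be the optimistic LP value and $\tilde\mu$ the average reward of the resulting ERC policy in the model $(\tilde P,\tilde r)$. Its *planning error* is $g=\tilde V-\tilde\mu$, which is nonnegative by Lemma 1. Let $G$ be the expected sum, over the rounds in which ERC is run, of the planning error of the current plan.

**Theorem 3.** *Let $\eta\le1/T$. Suppose that after every planning step, the joint chain of ERC in the optimistic model has ergodicity coefficient at most $D<1$. Put $\kappa=4SN/(1-D)$. Against either benchmark,*
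$$\text{GM-R2MAB:}\qquad \mathrm{Reg}(T)\le G+\kappa\Big(1+NAJ+NT\sqrt{\ell/(2J)}\Big),$$
$$\text{UC-R2MAB:}\qquad \mathrm{Reg}(T)\le G+\kappa\Big(T/H+NSAH+N\sqrt{2SAT\ell}\Big).$$

For $\eta=1/T$, the choices $J\asymp T^{2/3}$ and $H\asymp\sqrt T$ give $G+\tilde{\mathcal O}(T^{2/3})$ and $G+\tilde{\mathcal O}(\sqrt T)$. The prefactors are polynomial in $N,S,A$ and $1/(1-D)$. By Theorem 2, the term $G$ cannot be dropped.

**Remark 4.** The hypothesis on the optimistic chains is strong, but [1] also needs it when applying its Lemma 8 to them. Our proof is the standard optimism argument of [17], with a span bound as in [18]. Wu et al. [19] obtain a related separation of sampling and planning errors in sample complexity bounds for other policies.

## 5 Conclusion

Starting from a worst initial state reduces the asymptotic optimality of ERC to a second-moment estimate along one fluid trajectory. This proves the optimality theorem of [1] in full. The two regret theorems of [1] are false as stated, and we proved weaker versions that account for the planning error of ERC.

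## A Proofs in Section 3

### A.1 Proof of Lemma 1

Let $\omega^T(i,a)$ be the expected number of type-$i$ arms taking action $a$, divided by $\rho$ and averaged over $[0,T]$. It satisfies the budget and normalization constraints of (1), and
$$\Phi(\omega^T)=\mathbb E[X(T)-X(0)]/T\to0.$$
Every limit point of $\omega^T$ is therefore feasible, so $\limsup_T\langle\bar r,\omega^T\rangle\le V^*$. The same proof applies in discrete time and to any reward vector. ∎

### A.2 Proof of Lemma 2

It suffices to treat $a>0$. Write $w=x_i\xi_i(a)$, $b=b_i(x)$ and $d=d_i(x)$. Since $w\le c_ix_i\le d$, a change of variables gives, for every measurable $\psi\ge0$,
$$w\int_0^1\psi(b+ud-B)\,du\le\int_{\mathbb R}\psi(q)\,dq.\tag{4}$$
If $d=0$, then $w=0$ and (4) is trivial.

(a) Let $w',b',d'$ correspond to another point $x'$, and put $\gamma=|b-b'|+|d-d'|$. The indicators in (2) for $x$ and $x'$ can differ only where $|b+ud-B|\le\gamma$. By (4),
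$$|y_{i,a}(x)-y_{i,a}(x')|\le|w-w'|+2\gamma.$$
As $w,b,d$ are linear in $x$, this proves (a).

(b) If $w=0$, both $y^\rho_{i,a}(x)$ and $y_{i,a}(x)$ vanish. Otherwise, condition on a given type-$i$ arm having label $u$ and proposal $a$. Let $Z_u$ be the cost of its proposal and all earlier ones, divided by $\rho$. Then
$$y^\rho_{i,a}(x)=w\int_0^1\mathbb P(Z_u\le B)\,du.$$
The other arms contribute independent terms in $[0,\bar a/\rho]$, and $\mathbb EZ_u=b+ud+(a-uc_i)/\rho$. Hence $\mathbb E(Z_u-b-ud)^2\le\sigma^2:=2N\bar a^2/\rho$. By Chebyshev's inequality,
$$\big|\mathbb P(Z_u\le B)-\mathbf 1\{b+ud\le B\}\big|\le\min\Big\{1,\frac{\sigma^2}{(b+ud-B)^2}\Big\}.$$
Now (4) gives $|y^\rho_{i,a}(x)-y_{i,a}(x)|\le4\sigma$, which tends to zero uniformly in $x$.

(c) At $x^*$ we have $b+d\le\sum_jc_jx_j^*\le B$, by the budget constraint in (1). The integral in (2) thus equals $1$, and $y_{i,a}(x^*)=x_i^*\xi_i(a)=\omega^*(i,a)$. ∎

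### A.3 Proof of Lemma 3

The long-run average from any state is a convex combination of those of the recurrent classes. We may therefore restrict the chain to a recurrent class with average $v$. Its generator $Q$ has only constants in its kernel, so its range consists of all functions with stationary mean zero.

Solve $Qh=v-f$ and let $z$ minimize $h$. By Dynkin's formula,
$$tv-\mathbb E_z\int_0^tf(X(u))\,du=\mathbb E_z\,h(X(t))-h(z)\ge0.\qquad∎$$

### A.4 Proof of Theorem 1

By Lemma 2, $F$ and $R$ are $L$-Lipschitz for some $L$, and $|F^\rho-F|$ and $|R^\rho-R|$ are bounded by some $\alpha_\rho\to0$.

Apply Lemma 3 to the ERC chain with $f=R^\rho$. This gives a value $v^\rho\le V^\rho_{\pi^\star}$ and a state $z^\rho\in\Delta$. Let $\underline v=\liminf_\rho v^\rho$, and pass to a subsequence along which $v^\rho\to\underline v$ and $z^\rho\to z$.

Start $X$ at $z^\rho$, let $x(\cdot)$ be the fluid trajectory from $z$, and put $m(t)=\mathbb E|X(t)-x(t)|^2$. Jumps have squared length $2/\rho^2$ and total rate at most $\rho N$, so
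$$m'(t)\le2\,\mathbb E\big\langle X(t)-x(t),\,F^\rho(X(t))-F(x(t))\big\rangle+\frac{2N}\rho\le(2L+1)\,m(t)+\alpha_\rho^2+\frac{2N}\rho .$$
Since $m(0)\to0$, Grönwall's inequality shows that $m\to0$ uniformly on bounded intervals. Moreover,
$$|\mathbb ER^\rho(X(u))-R(x(u))|\le\alpha_\rho+L\sqrt{m(u)}.$$
Letting $\rho\to\infty$ in Lemma 3 therefore gives
$$\underline v\ge\frac1t\int_0^tR(x(u))\,du\qquad\text{for every }t>0 .$$

The attractor must be $x^*$, because $F(x^*)=0$. So the right side tends to $R(x^*)=V^*$ as $t\to\infty$, and $\underline v\ge V^*$. By Lemma 1, $v^\rho\le V^\rho_{\pi^\star}\le V^\rho_{\rm opt}\le V^*$ for all $\rho$, and the theorem follows. ∎

### A.5 The Other Reading of the Attractor Condition

This subsection is not needed under Definition 1. Suppose instead that the arms are unichain, as in [1], and that for each $\rho$ the finite chain $X$ converges to a point $x^\rho$ from every initial state. Then $x^\rho$ is absorbing and $V^\rho_{\pi^\star}=R^\rho(x^\rho)$. By Lemmas 1 and 2, it suffices to show that $x^\rho=x^*$ for large $\rho$.

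Call a type $j$ *settled* if no action in the support of $\xi_j$ can move it. Each class has a unique stationary distribution under $\xi$, namely its part of $x^*$. Thus a settled type has $x_j^*=1\ge x_j^\rho$.

Suppose that $x^\rho$ contains an unsettled type. Choose one, $i$, of largest index, and an action $a$ in the support of $\xi_i$ that can move it. With positive probability, every arm of higher index proposes an action costing at most its mean, and the next arm has type $i$ and proposes $a$.

If $a=0$, this arm receives $a$. If $a>0$, then $c_ix_i^*>0$. All earlier arms are settled, so their proposals cost at most
$$\rho\sum_{j\ne i}c_jx_j^*\le\rho B-\rho c_ix_i^*.$$
The arm again receives $a$ once $\rho c_ix_i^*\ge\bar a$. In both cases $x^\rho$ is not absorbing, a contradiction.

For large $\rho$, all types present are therefore settled. Hence $x^\rho\le x^*$, and equality follows because the total masses agree. ∎

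## B Proof of Theorem 2

**The benchmark.** Subtract $a/4$ from each reward. The largest remaining value is $1/2$ for arm 1, attained only at $a=2$. It is $\epsilon$ for arm 2, attained at $a=1$, and only there if $\epsilon>0$. Hence
$$V^*\le B/4+1/2+\epsilon=5/4+\epsilon.$$
The joint action $(2,1)$ attains this bound, uniquely if $\epsilon>0$. Its ERC policy plays $(2,1)$ in every round, so both benchmarks equal $5/4+\epsilon$.

Let $M$ count the rounds in which arm 2 does not play action $1$. The mean reward in such a round is at most $1$, because $(2,2)$ is infeasible. Therefore
$$\mathrm{Reg}(T)\ge\mathbb E[M]/4.\tag{5}$$

Write $\tilde r_a$ for the optimistic reward of action $a$ on arm 2. Moving LP mass from action $1$ equally to actions $0$ and $2$ preserves the cost. So an optimal LP solution can give mass to action $1$, and ERC can play it, only if
$$\tilde r_1\ge(\tilde r_0+\tilde r_2)/2.\tag{6}$$

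**Part (a).** Let $C_a$ and $\delta_a$ be the counts and radii of arm 2 at the start of an episode $k\ge2$. We have
$$\tilde r_0\ge0,\qquad \tilde r_1\le1/4+\epsilon+\delta_1,\qquad \tilde r_2\ge1/2+\delta_2/2.$$
The last inequality also holds when $C_2=0$, since then $\tilde r_2=\delta_2\ge1$.

Because $\ell_k\ge2$ and $C_2\le T$, we have $\delta_2\ge T^{-1/2}\ge8\epsilon$. Thus (6) forces $\delta_1\ge\delta_2/8$, which gives
$$2C_1/\ell_k\le\delta_1^{-2}\le64\,\delta_2^{-2}\le64\max\{1,\,2C_2/\ell_k\}.$$
Consequently $C_1\le32\ell+64C_2$ at the start of every episode in which arm 2 plays action $1$. This is also true of the first episode, where $C_1=0$.

Apply this to the last such episode; if there is none, then $M=T$. Since $C_2\le M$, we obtain $T-M\le32\ell+64M+H$. Now (5) proves (a).

**Part (b).** All radii are equal and cancel in (6). So (6) fails whenever the empirical mean of the $J$ Bernoulli rewards exceeds $1/2+2\epsilon$. As $\epsilon\sqrt J\to0$, the central limit theorem shows that this event has probability tending to $1/2$. On this event $M\ge T-6J$, and (5) proves (b). ∎

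## C Proof of Theorem 3

We bound the regret against $V^*$, which dominates both benchmarks. A *phase* is the period during which one plan is used. Call it *good* if, at its start, all $NSA(S+1)$ estimates are within their radii of the true values.

### C.1 Regret When the Confidence Intervals Fail

Apply Hoeffding's inequality and a union bound over the estimates. For UC-R2MAB, also take a union bound over the $(k-1)H$ possible positive counts. A phase then fails to be good with probability at most $(S+1)\eta$. Each round costs at most $N$, so these phases contribute at most $NT(S+1)\eta\le\kappa/2$.

### C.2 Regret in a Good Phase

Let $\mathbf P,\mathbf r$ be the joint transition matrix and mean reward of the current policy in the true model. Let $\tilde{\mathbf P},\tilde{\mathbf r}$ be those of the same policy in the optimistic model.

The matrix $\tilde{\mathbf P}$ contracts $\operatorname{span}f=\max f-\min f$ by the factor $D$, and $0\le\tilde{\mathbf r}\le2N$. Hence $h=\sum_{t\ge0}(\tilde{\mathbf P}^t\tilde{\mathbf r}-\tilde\mu)$ converges and satisfies
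$$\tilde\mu+h=\tilde{\mathbf r}+\tilde{\mathbf P}h,\qquad\operatorname{span}h\le\Lambda:=\frac{2N}{1-D}\le\frac\kappa2 .$$
In a good phase, the true kernel is admissible and $\tilde r\ge\bar r$. Thus $V^*\le\tilde V=g+\tilde\mu$, and
$$V^*-\mathbf r\le g+(\tilde{\mathbf r}-\mathbf r)+(\tilde{\mathbf P}-\mathbf P)h+(\mathbf Ph-h).\tag{7}$$

Let $\delta_n(t)$ be the radius of the pair played by arm $n$ in round $t$. For that pair, the two models differ by at most $2\delta_n(t)$ in reward and by at most $S\delta_n(t)$ in total variation. Total variation is subadditive over product measures. The two middle terms of (7) are therefore at most the conditional expectation of
$$(2+S\Lambda)\sum_n\delta_n(t)\le\kappa\sum_n\delta_n(t).$$
The last term of (7) telescopes in expectation and contributes at most $\Lambda$ over the phase.

### C.3 Total Regret

With $K\ge1$ phases and $T_0$ initial sampling rounds, we obtain
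$$\mathrm{Reg}(T)\le G+NT_0+\kappa K+\kappa\,\mathbb E\sum_{t>T_0}\sum_n\delta_n(t).$$

For GM-R2MAB, we have $K=1$, $NT_0\le\kappa NAJ$ and $\delta_n(t)\le\sqrt{\ell/(2J)}$. This gives the first bound.

For UC-R2MAB, we have $K=T/H$ and $T_0=0$. The $m$-th visit to a pair occurs in an episode whose starting count for that pair is at least $m-H$. A pair visited $C$ times in total thus contributes at most
$$H+\sum_{m=1}^{C}\sqrt{\ell/(2m)}\le H+\sqrt{2\ell C}$$
to the sum of radii. The counts of each arm's $SA$ pairs sum to $T$. By the Cauchy–Schwarz inequality, the sum of all radii is at most $NSAH+N\sqrt{2SAT\ell}$. This gives the second bound. ∎
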